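\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\R{\mathbb{R}}

\title{A short proof of the optimal error estimate for the multigrid
Newton method for nonlinear ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Xie and Yue compute the ground state of a nonlinear elliptic eigenvalue
problem with convex nonlinear energy by one coarse solve followed by one Newton
step on each finer mesh. Their main theorem bounds the final error in
$\R\times H_0^1(\Omega)$ by a constant times the best approximation error. It
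requires a sufficiently fine initial mesh and comparable best approximation
errors on consecutive levels. We give a short proof of this theorem that assumes
no finite element error estimate. Each iterate is compared directly with the
exact eigenpair. Since the coarse solution is a fixed point of the Newton step,
a single inequality gives both the start and the step of the induction.
Stability follows from a spectral gap and two explicit test functions. The
argument needs only a monotone $C^1$ nonlinearity of subcritical growth, in the
sense of assumption (A3) below. This covers the original setting, in which the
dimension is at most three.

\medskip\noindent
\textbf{Keywords.} Multigrid method, nonlinear eigenvalue problem, Newton
iteration, ground state.
\end{abstract}

\section{Introduction}
Ground states in quantum physics and chemistry minimize an energy under a
normalization constraint, and therefore solve nonlinear eigenvalue problems.
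The Gross--Pitaevskii equation and models of Thomas--Fermi type are standard
examples \cite{CCM}. A nonlinear solve on a fine mesh is expensive, so one would
like to confine the nonlinear work to a coarse mesh.

Multigrid techniques offer a way to do this through nested iteration
\cite{Hackbusch}. For nonlinear boundary value problems, Bank and Rose
\cite{BankRose} showed that one Newton step per level is asymptotically enough,
and J.~Xu \cite{Xu} analyzed two-grid versions of this idea. A two-grid method
for linear eigenvalue problems is due to Xu and Zhou \cite{XuZhou}. He, Li and
Xie \cite{HLX} applied multilevel Newton iteration to linear eigenvalue
problems, and Xie, Xu and Yue \cite{XXY16} applied it to the Gross--Pitaevskii
equation. F.~Xu, M.~Xie and M.~Yue \cite{XXY} then treated a general class of
convex nonlinearities. Their main result \cite[Theorem~4]{XXY} states that the
output on level $n$ satisfies
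\begin{equation}\label{goal}
|\lambda-\lambda^{h_n}|+\|u-u^{h_n}\|_1\le C\inf_{v\in V_{h_n}}\|u-v\|_1 .
\end{equation}
Here the initial mesh must be fine enough, and the best approximation errors on
consecutive levels must be comparable.

The proofs in \cite{HLX,XXY16,XXY} compare each iterate with the solution of the
discrete eigenvalue problem on the same level, whose error must be known in
advance. In \cite{XXY}, this error estimate and the coercivity of the shifted
Hessian of the energy are imported from Canc\`es, Chakir and Maday \cite{CCM}.
Stability is then proved for the continuous problem by Brezzi's theory, and
transferred to the mesh by a Ritz projection and a duality estimate. A second
order expansion bounds the Newton remainder.

In this paper we prove \eqref{goal} without these steps. Let $x=(\lambda,u)$,
let $\cN_h$ be the Newton step on a finite element space, and let $\delta_h$ be
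the best approximation error of $u$ in that space. For small $\delta_h$ we show
that
\begin{equation}\label{idea}
\|x-\cN_h(y)\|\le K\delta_h+\varepsilon\|x-y\|,
\end{equation}
where $\varepsilon$ is as small as we please when $y$ is near $x$. Three
observations make the proof short.
\begin{itemize}
\item The coarse solution satisfies $\cN_h(y)=y$. Once it is known to converge,
\eqref{idea} gives its optimal error estimate. The same inequality passes the
estimate from level to level, so the nonlinear discrete problems on the finer
levels never appear.
\item A small $\varepsilon$ is all that the induction needs. Continuity of the
Jacobian thus replaces the Lipschitz and second order estimates.
\item The spectral gap of one linear operator gives both the convergence of the
coarse solution and, by two test functions, the stability of the discrete
Jacobian.
\end{itemize}
The simplification lies in this arrangement, and the ingredients have known
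sources. Lemmas~\ref{gap} and~\ref{conv} are classical and follow the opening
steps of \cite[Section~2]{CCM}; we prove them in full. Theorem~\ref{stab} is a
direct treatment of a saddle point problem \cite{Brezzi} with one constraint,
and the gap serves the same purpose for linear problems in \cite{HLX}. Deriving
quasi-optimality from a stable linearization is the principle of \cite{BRR,PR}.
The induction is the usual one for nested iteration \cite{Hackbusch}.

The paper \cite{XXY} also has a residual estimate for a damped step, called the
mixing scheme, which is independent of \eqref{goal}. Its quantifiers need a
correction, and we give a brief proof of the corrected statement.

Section~2 contains the assumptions and the two lemmas. Section~3 proves
stability, and Section~4 proves \eqref{idea} and \eqref{goal}. Section~5 treats
the mixing scheme, and Section~6 concludes.

\section{Preliminaries on nonlinear eigenvalue problems}
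Let $\Omega\subset\R^d$ be bounded, open and connected. We write
$(w,v)=\int_\Omega wv$, and denote the norms of $L^2$, $L^s$ and $H^1$ by
$\|\cdot\|_0$, $\|\cdot\|_{0,s}$ and $\|\cdot\|_1$. Constants hidden in
$\lesssim$ depend only on the continuous problem. On $H_0^1(\Omega)$ consider
\[
E(v)=\frac12a(v,v)+\frac12\int_\Omega F(v^2),\qquad
a(w,v)=(\cA\nabla w,\nabla v)+(Vw,v).
\]
Put $f=F'$ and $g(t)=f(t^2)t$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The matrix $\cA$ is symmetric, measurable, bounded and uniformly
positive definite.
\item[(A2)] $V\in L^p(\Omega)$ with $\max(1,d/2)<p<\infty$. We set
$\sigma=2p/(p-1)$.
\item[(A3)] $F\in C^1([0,\infty))$ is convex, that is, $f$ is nondecreasing.
Moreover $g\in C^1(\R)$ and $|g'(t)|\lesssim1+|t|^{\sigma/p}$.
\end{itemize}

\begin{remark}\label{scope}
These assumptions cover the setting of \cite{XXY}. That paper initially writes
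$d\ge1$, but it uses the embedding $H_0^1\subset L^6$ and the results of
\cite{CCM}, both of which require $d\le3$. Its hypotheses include (A1), (A2),
$F\in C^1([0,\infty))\cap C^2((0,\infty))$, $F''>0$, and
\begin{equation}\label{old}
|f'(t)|+|tf''(t)|\lesssim1+t^q\quad\text{for some }0\le q<1 .
\end{equation}
Hence $g'(t)=f(t^2)+2t^2f'(t^2)$ is continuous, also at $0$, and
$|g'(t)|\lesssim1+|t|^{2q+2}$. Since $(q+2)/(q+1)>3/2$, we may lower $p$ in (A2)
so that $p\le(q+2)/(q+1)$. Then $\sigma/p\ge2q+2$, and (A3) holds.
\end{remark}

The embedding $H_0^1(\Omega)\subset L^\sigma(\Omega)$ is compact, and H\"older's
inequality gives
\begin{equation}\label{holder}
|(Ww,v)|\le\|W\|_{0,p}\|w\|_{0,\sigma}\|v\|_{0,\sigma}.
\end{equation}
We use three classical facts. In the first two, $W\in L^p(\Omega)$ and
$b_W(w,v)=(\cA\nabla w,\nabla v)+(Ww,v)$.
\begin{itemize}
\item[(F1)] \emph{G\aa rding's inequality and the spectral theorem.} By
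\eqref{holder} and the compact embedding, there is $C$ with
$\|w\|_1^2\lesssim b_W(w,w)+C\|w\|_0^2$ on $H_0^1(\Omega)$. So $b_W$ has
eigenvalues $\tau_1\le\tau_2\le\cdots\to\infty$ and an $L^2$-orthonormal
eigenbasis. The minimizers of its Rayleigh quotient are the eigenfunctions
for~$\tau_1$.
\item[(F2)] \emph{The strong maximum principle} \cite{Serrin,Stampacchia}. If
$0\le w\in H_0^1(\Omega)$ and $b_W(w,\cdot)=0$, then $w=0$ or $w>0$ a.e. (For
$d=1$ this follows from uniqueness for linear initial value problems.)
\item[(F3)] \emph{Continuity of superposition} \cite[Chapter~1]{AP}. If
$\varphi\in C(\R)$ and $|\varphi(t)|\lesssim1+|t|^{\sigma/p}$, then
$v\mapsto\varphi(v)$ is continuous from $L^\sigma(\Omega)$ to $L^p(\Omega)$.
\end{itemize}
Fact (F3) applies to $g'(t)$ and to $f(t^2)=\int_0^1g'(st)\,ds$. Together with
\eqref{holder}, it shows that $E$ is $C^2$ on $H_0^1(\Omega)$, with
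\[
\langle E'(\psi),v\rangle=a(\psi,v)+(g(\psi),v),\qquad
\langle E''(\psi)w,v\rangle=a(w,v)+(g'(\psi)w,v).
\]
Since $g(t)/t=f(t^2)$ is nondecreasing in $|t|$ and $g'(0)=f(0)$, we also have
\begin{equation}\label{mono}
g'(t)\ge f(t^2),\quad\forall t\in\R .
\end{equation}

Let $u$ be the ground state, a minimizer of $E$ subject to $\|u\|_0=1$. As
$E(|u|)=E(u)$, we take $u\ge0$. With the Lagrange multiplier $\lambda$, the
nonlinear eigenvalue problem reads
\begin{equation}\label{evp}
b(u,v)=0,\quad\forall v\in H_0^1(\Omega),\qquad\text{where}\quad
b(w,v):=a(w,v)+\big((f(u^2)-\lambda)w,v\big).
\end{equation}
Note that $b=b_W$ with $W=V+f(u^2)-\lambda\in L^p(\Omega)$.

\begin{lemma}\label{gap}
For all $w\in H_0^1(\Omega)$, we have $\|w\|_1^2\lesssim b(w,w)+(u,w)^2$.
\end{lemma}
\begin{proof}
Let $\psi$ be any eigenfunction of $b$ for $\tau_1$. So is $|\psi|$, which has
the same Rayleigh quotient. Applying (F2) to $|\psi|\pm\psi$ with the potential
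$W-\tau_1$, we find that $\psi>0$ a.e.\ or $\psi<0$ a.e. Thus $(u,\psi)\ne0$,
and $\tau_1(u,\psi)=b(u,\psi)=0$ gives $\tau_1=0$. The first eigenspace contains
$u$ and no nonzero function orthogonal to $u$. Hence it is $\R u$, and
$\tau_2>0$. Therefore
\[
b(w,w)\ge\tau_2\big(\|w\|_0^2-(u,w)^2\big)\ge0 .
\]
Inserting the resulting bound for $\|w\|_0^2$ into G\aa rding's inequality
proves the lemma.
\end{proof}

Now let $V_h\subset H_0^1(\Omega)$ be a finite element space, or any nonzero
finite dimensional subspace. Let $\phi_h$ be the $H^1$-orthogonal projection of
$u$ onto $V_h$, and put
\[
\delta_h:=\|u-\phi_h\|_1=\inf_{v\in V_h}\|u-v\|_1 .
\]
As in \cite{CCM}, a \emph{discrete ground state} is a pair $(\lambda_h,u_h)$ in
which $u_h$ minimizes $E$ over $\{v\in V_h:\|v\|_0=1\}$, the sign is chosen so
that $(u,u_h)\ge0$, and $\lambda_h$ is the multiplier:
\begin{equation}\label{devp}
\langle E'(u_h),v\rangle=\lambda_h(u_h,v),\quad\forall v\in V_h .
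\end{equation}
We need only its convergence, without a rate.

\begin{lemma}\label{conv}
For every $\rho>0$ there is $\eta>0$ such that, if $\delta_h\le\eta$, every
discrete ground state satisfies $|\lambda-\lambda_h|+\|u-u_h\|_1\le\rho$.
\end{lemma}
\begin{proof}
Take any sequence of spaces with $\delta_h\to0$ and any discrete ground states.
Write $u_h=s_hu+w_h$ with $(u,w_h)=0$ and $s_h\ge0$. Convexity of $F$ gives
$f(u^2)(u_h^2-u^2)\le F(u_h^2)-F(u^2)$. By Lemma~\ref{gap}, \eqref{evp} and
$\|u_h\|_0=\|u\|_0$,
\[
\|w_h\|_1^2\lesssim b(w_h,w_h)=b(u_h,u_h)-b(u,u)\le2E(u_h)-2E(u)
\le2E\Big(\frac{\phi_h}{\|\phi_h\|_0}\Big)-2E(u)\to0 .
\]
So $s_h=(1-\|w_h\|_0^2)^{1/2}\to1$ and $u_h\to u$ in $H_0^1(\Omega)$. Finally,
$\lambda_h=\langle E'(u_h),u_h\rangle\to\langle E'(u),u\rangle=\lambda$.
\end{proof}

\section{Newton iteration for the eigenpair}
Following \cite{XXY16,XXY}, let $X=\R\times H_0^1(\Omega)$ with
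$\|(\gamma,w)\|_X=|\gamma|+\|w\|_1$, and let $X_h=\R\times V_h$. For
$\ell\in X^*$, we denote by $\|\ell\|_{X_h^*}$ the norm of its restriction to
$X_h$. Define $\cG:X\to X^*$ by
\[
\langle\cG(\nu,\psi),(\mu,v)\rangle
=\langle E'(\psi),v\rangle-\nu(\psi,v)+\frac\mu2\big(1-\|\psi\|_0^2\big).
\]
The exact eigenpair $x:=(\lambda,u)$ satisfies $\cG(x)=0$. Since $E$ is $C^2$,
the map $\cG$ is $C^1$, and
\begin{equation}\label{jac}
\langle\cG'(x)(\gamma,w),(\mu,v)\rangle=B(w,v)-\gamma(u,v)-\mu(u,w),
\end{equation}
where $B(w,v)=a(w,v)+((g'(u)-\lambda)w,v)$. Let $M$ be the operator norm of
$\cG'(x)$. Then $|B(w,v)|\le M\|w\|_1\|v\|_1$, and $B(w,w)\ge b(w,w)$ by
\eqref{mono}.

The Newton step from $y\in X$ seeks $z\in X_h$ such that
\begin{equation}\label{newton}
\cG'(y)(z-y)=-\cG(y)\quad\text{on }X_h .
\end{equation}
Its analysis rests on the following stability estimate.

\begin{theorem}\label{stab}
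There is a constant $S$, depending only on the continuous problem, such that
whenever $\delta_h\le1/2$,
\[
\|\xi\|_X\le S\|\cG'(x)\xi\|_{X_h^*},\quad\forall\xi\in X_h .
\]
\end{theorem}
\begin{proof}
Let $\xi=(\gamma,w)$ and $R=\|\cG'(x)\xi\|_{X_h^*}$. First test \eqref{jac} with
$(\mu,v)=(-\gamma-(u,w),w)$, whose norm is at most $2\|\xi\|_X$. The terms
containing $\gamma$ cancel, and Lemma~\ref{gap} gives
\[
\|w\|_1^2\lesssim B(w,w)+(u,w)^2\le2R\|\xi\|_X .
\]
Next test with $(0,\phi_h)$. Since $(u,\phi_h)\ge1-\delta_h\ge1/2$ and
$\|\phi_h\|_1\le\|u\|_1$, we get
\[
|\gamma|\le2\|u\|_1\big(R+M\|w\|_1\big).
\]
Also $R^2\le MR\|\xi\|_X$. These three bounds give
$\|\xi\|_X^2\lesssim R\|\xi\|_X$, as required.
\end{proof}

\section{Multigrid method based on Newton iteration}
\subsection{One Newton step}
We write $\cN_h(y)$ for the solution $z$ of \eqref{newton} when it exists and is
unique. Put $K=2+2SM$ and
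\[
\omega(r)=\sup\big\{\|\cG'(y)-\cG'(\tilde y)\|:\
\|x-y\|_X\le r,\ \|x-\tilde y\|_X\le r\big\}.
\]
The function $\omega$ is nondecreasing. Continuity of $\cG'$ at $x$ gives
$\omega(r)\to0$ as $r\to0$.

\begin{theorem}\label{step}
Let $y\in X$ and $r=\|x-y\|_X$. If $\delta_h\le1/2$ and $2S\omega(r)\le1$, then
$\cN_h(y)$ is well defined and
\begin{equation}\label{key}
\|x-\cN_h(y)\|_X\le K\delta_h+2S\omega(r)\,r .
\end{equation}
\end{theorem}
\begin{proof}
Since $\|\cG'(y)-\cG'(x)\|\le1/(2S)$, Theorem~\ref{stab} gives
$\|\xi\|_X\le2S\|\cG'(y)\xi\|_{X_h^*}$ for all $\xi\in X_h$. So the square linear
system \eqref{newton} has a unique solution $z$. Let
$\pi=(\lambda,\phi_h)\in X_h$, so that $\|x-\pi\|_X=\delta_h$. By \eqref{newton}
and $\cG(x)=0$,
\[
\cG'(y)(z-\pi)=\cG'(y)(x-\pi)+\big[\cG(x)-\cG(y)-\cG'(y)(x-y)\big]
\quad\text{on }X_h .
\]
The bracket has norm at most $\omega(r)r$ by the mean value inequality. Hence
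\[
\|x-z\|_X\le\delta_h+\|z-\pi\|_X
\le\delta_h+2S\big(M+\omega(r)\big)\delta_h+2S\omega(r)r
\le K\delta_h+2S\omega(r)r.\qedhere
\]
\end{proof}

\subsection{The multigrid method and its error}
Consider nested spaces $V_{h_1}\subset\cdots\subset V_{h_n}$ such that, for some
$\kappa\ge1$,
\begin{equation}\label{ratio}
\delta_{h_k}\le\kappa\,\delta_{h_{k+1}},\quad k=1,\dots,n-1 .
\end{equation}
This is one half of the assumption $\delta_{h_{k+1}}\approx\delta_{h_k}/\beta$
in \cite{XXY}, where $\beta>1$ is the refinement factor. The method of
\cite{XXY} computes pairs $x_k=(\lambda^{h_k},u^{h_k})\in X_{h_k}$ as follows.

\begin{algorithm}\label{alg}
Multigrid Newton method.
\begin{enumerate}
\item Let $x_1$ be a discrete ground state in $V_{h_1}$.
\item For $k=1,\dots,n-1$, set $x_{k+1}=\cN_{h_{k+1}}(x_k)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)} and let $\kappa\ge1$. There is $\delta_*>0$, depending
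only on $\kappa$ and the continuous problem, with the following property. For
any nested spaces satisfying \eqref{ratio} and $\delta_{h_1}\le\delta_*$,
Algorithm~\ref{alg} is well defined and
\[
|\lambda-\lambda^{h_k}|+\|u-u^{h_k}\|_1\le2K\delta_{h_k},\quad k=1,\dots,n .
\]
The constant $K$ does not depend on $n$, $\kappa$ or the spaces.
\end{theorem}
\begin{proof}
Write $e_k=\|x-x_k\|_X$. Fix $\rho>0$ with $2S\omega(\rho)\le1/(2\kappa)$. By
Lemma~\ref{conv}, choose $\delta_*\le\min\{1/2,\rho/(2K)\}$ so small that
$\delta_{h_1}\le\delta_*$ implies $e_1\le\rho$. As the spaces are nested,
$\delta_{h_k}\le\delta_*$ for every $k$.

By \eqref{devp} and the normalization, $\cG(x_1)$ vanishes on $X_{h_1}$. Thus
$\cN_{h_1}(x_1)=x_1$, and Theorem~\ref{step} gives
\[
e_1\le K\delta_{h_1}+\tfrac12e_1,\qquad\text{that is,}\qquad
e_1\le2K\delta_{h_1}.
\]
Now suppose that $e_k\le2K\delta_{h_k}$ for some $k<n$. Then $e_k\le\rho$. By
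Theorem~\ref{step} and \eqref{ratio}, $x_{k+1}$ is well defined and
\[
e_{k+1}\le K\delta_{h_{k+1}}+\frac{e_k}{2\kappa}
\le K\delta_{h_{k+1}}+\frac{K\delta_{h_k}}{\kappa}
\le2K\delta_{h_{k+1}}.\qedhere
\]
\end{proof}

For finite element spaces $\delta_h\to0$ as $h\to0$, so
$\delta_{h_1}\le\delta_*$ holds once the initial mesh is fine enough. The same
requirement enters \cite{XXY} through its Lemma~2 and Theorem~1. In view of
Remark~\ref{scope}, Theorem~\ref{main} therefore contains
\cite[Theorem~4]{XXY}. The case $n=1$ is the quasi-optimality of the discrete
ground state, which \cite{XXY} imports from \cite{CCM}.

\begin{remark}
The quadratic one-step estimate of \cite[Theorem~3]{XXY} was not needed, but it
also follows. If $d\le3$ and \eqref{old} holds, then
$|g''(t)|\lesssim1+|t|^3$ for $t\neq0$. H\"older's inequality gives
\[
\|g'(v)-g'(w)\|_{0,3/2}\lesssim
\big(1+\|v\|_{0,6}^3+\|w\|_{0,6}^3\big)\|v-w\|_{0,6}.
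\]
Since $H_0^1\subset L^6$, we get $\omega(r)\lesssim r$ for $r\le1$. For $y$ near
$x$, \eqref{key} then becomes $\|x-\cN_h(y)\|_X\lesssim\delta_h+\|x-y\|_X^2$.
\end{remark}

\subsection{Work estimate}
The operation count is that of \cite[Theorem~5]{XXY}. Suppose that
$N_k=\dim V_{h_k}$ is $\cO(\beta^{d(k-n)}N_n)$, that the coarse solve costs
$\cO(M_{h_1})$, and that the linear system on level $k$ can be solved in
$\cO(N_k)$ operations. Summing a geometric series gives the total cost
$\cO(M_{h_1}+N_n)$.

\section{Residual reduction for the mixing scheme}
The mixing scheme of \cite{XXY} replaces the Newton iterate $z$ by
$y_\theta=(1-\theta)y+\theta z$ with $0<\theta<1$. Its residual estimate is an
instance of the familiar descent property of the Newton direction
\cite{Deuflhard}. Here $y$ need not be close to~$x$.

\begin{theorem}\label{mix}
Let $y,z\in X_h$ satisfy \eqref{newton}, and let $|\cdot|_*$ be a seminorm on
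$X_h^*$ with $|\cG(y)|_*>0$. Then, for all sufficiently small $\theta>0$,
\[
|\cG(y_\theta)|_*\le(1-\theta/2)\,|\cG(y)|_* .
\]
\end{theorem}
\begin{proof}
In the finite dimensional space $X_h^*$,
\[
\cG(y_\theta)=\cG(y)+\theta\cG'(y)(z-y)+o(\theta)=(1-\theta)\cG(y)+o(\theta).
\]
For small $\theta$, the last term has seminorm at most
$\frac\theta2|\cG(y)|_*$.
\end{proof}

\begin{remark}
Theorem~\ref{mix} applies to the dual norm, and to
$|\ell|_*=|\langle\ell,(\mu,v)\rangle|$ for each fixed test pair on which
$\cG(y)$ does not vanish. In \cite[Theorem~6]{XXY}, one $\theta$ is asserted to
work for all test pairs at once. That version fails already at the first step.
Take $y=x_1$ and $h=h_2$, write $z-y=(\gamma,w)$, and test with $(1,0)$. The old
residual is zero because $\|u^{h_1}\|_0=1$, and \eqref{newton} gives
$(u^{h_1},w)=0$. The new residual is then $-\theta^2\|w\|_0^2/2$, which is
nonzero for every $\theta>0$ whenever the step changes the eigenfunction.
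\end{remark}

\section{Concluding remarks}
For a sufficiently fine initial mesh and under \eqref{ratio}, the optimal error
estimate of the multigrid Newton method follows from the single inequality
\eqref{key}. It is applied once at a fixed point and then once per level. The
proof uses no $H^2$ regularity, no strict convexity of $F$ and no second
derivative of $\cG$. For $d\le3$ it thus also covers the linear case $F=0$ and
the Thomas--Fermi term $F(t)=t^{5/3}$, both of which the hypotheses of
\cite{XXY} exclude. We have not addressed sharper $L^2$ and eigenvalue
estimates, such as those of \cite{XXY16} for the Gross--Pitaevskii equation.

\begin{thebibliography}{99}
\bibitem{AP} A.~Ambrosetti and G.~Prodi, \emph{A Primer of Nonlinear Analysis},
Cambridge University Press, 1993.

\bibitem{BankRose} R.~E. Bank and D.~J. Rose, Analysis of a multilevel iterative
method for nonlinear finite element equations, \emph{Math. Comp.} 39 (1982),
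453--465.

\bibitem{Brezzi} F.~Brezzi, On the existence, uniqueness and approximation of
saddle-point problems arising from Lagrangian multipliers, \emph{RAIRO Anal.
Num\'er.} 8 (1974), 129--151.

\bibitem{BRR} F.~Brezzi, J.~Rappaz and P.-A. Raviart, Finite dimensional
approximation of nonlinear problems. Part I: Branches of nonsingular solutions,
\emph{Numer. Math.} 36 (1980), 1--25.

\bibitem{CCM} E.~Canc\`es, R.~Chakir and Y.~Maday, Numerical analysis of
nonlinear eigenvalue problems, \emph{J. Sci. Comput.} 45 (2010), 90--117.

\bibitem{Deuflhard} P.~Deuflhard, \emph{Newton Methods for Nonlinear Problems},
Springer, 2004.

\bibitem{Hackbusch} W.~Hackbusch, \emph{Multi-Grid Methods and Applications},
Springer, 1985.

\bibitem{HLX} Y.~He, Y.~Li and H.~Xie, A multilevel Newton iteration method for
eigenvalue problems, arXiv:1511.03444, 2015.

\bibitem{PR} J.~Pousin and J.~Rappaz, Consistency, stability, a priori and a
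posteriori errors for Petrov--Galerkin methods applied to nonlinear problems,
\emph{Numer. Math.} 69 (1994), 213--231.

\bibitem{Serrin} J.~Serrin, Local behavior of solutions of quasi-linear
equations, \emph{Acta Math.} 111 (1964), 247--302.

\bibitem{Stampacchia} G.~Stampacchia, Le probl\`eme de Dirichlet pour les
\'equations elliptiques du second ordre \`a coefficients discontinus,
\emph{Ann. Inst. Fourier} 15 (1965), 189--257.

\bibitem{XXY16} H.~Xie, F.~Xu and M.~Yue, A multigrid method for the ground
state solution of Bose--Einstein condensates based on Newton iteration,
arXiv:1604.05219, 2016.

\bibitem{XXY} F.~Xu, M.~Xie and M.~Yue, Multigrid method for nonlinear
eigenvalue problems based on Newton iteration, arXiv:2404.18568, 2024.

\bibitem{Xu} J.~Xu, Two-grid discretization techniques for linear and nonlinear
PDEs, \emph{SIAM J. Numer. Anal.} 33 (1996), 1759--1777.

\bibitem{XuZhou} J.~Xu and A.~Zhou, A two-grid discretization scheme for
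eigenvalue problems, \emph{Math. Comp.} 70 (2001), 17--25.
\end{thebibliography}

\end{document}
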